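# The Simulation Complexity of Energy-Limited Switching in Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sootla, Mauroy and Ernst reduced energy-limited control of a monotone system by one pulse to a static program whose objective costs one simulation per evaluation. They suggested that the approach may extend to other parametrizations of the input. We determine how much any such extension can guarantee in the worst case over all dimensions and input magnitude bounds. We consider monotone systems with one additive input, a deadline $T$, and an actuated species that degrades at rate at most $L$. Put $\Lambda=LT$. Given a budget that is sufficient to reach the target, finding a successful input within $\rho$ times that budget takes $\exp((1+o(1))\Lambda/\rho)$ simulations when $1\ll\rho\ll\Lambda/\ln\Lambda$. As $\rho\to1$, the exponent has order $\Lambda/(\rho-1)$. The upper bounds are attained by a fixed library of pulse trains that does not depend on the system. The lower bounds hold for bistable systems and for adaptive, randomized methods that observe entire trajectories from initial states of their choice. From an equilibrium, one pulse slightly longer than $T$ already guarantees $\rho=(1+o(1))\Lambda$. Polynomially many simulations improve this guarantee by only a logarithmic factor.

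## I. Introduction

When a genetic switch is operated by adding an inducer, the total dose is limited by its cost and toxicity. It is therefore natural to look for a schedule that triggers the switch with a small $\mathbb L_1$ norm, or energy. In practice, one simulates candidate schedules and keeps the best.

Sootla, Mauroy and Ernst [1] developed this approach for monotone systems driven by a single rectangular pulse. They compose the dominant Koopman eigenfunction with the flow to obtain a *pulse control function*, each value of which requires one trajectory. The best pulse within a budget is then found by a line search. They point out that the construction only needs the input to vanish after a finite time, and they propose richer parametrizations as an extension.

In this paper we ask how far such an extension can go. We allow arbitrary nonnegative inputs and arbitrary search strategies, and we count only simulations. For additive inputs, the answer is governed by the number $\Lambda$ of lifetimes of the actuated species that fit before the deadline. With $q$ simulations, where $\ln\Lambda\ll\ln q\ll\Lambda$, the smallest factor of extra energy that can be guaranteed is

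$$(1+o(1))\,\frac{\Lambda}{\ln q}.$$

This is a worst-case statement. Our hard systems have dimension polynomial in $\Lambda$, and their cheap switching inputs have large magnitude.

The proof turns the control problem into a covering problem. A monotone system responds monotonically to a low-pass filtered version of its input, and the area under the filtered signal equals the energy. Hence it suffices to find a few curves of area $\rho$ such that every filtered signal of area one lies under one of them. We obtain these curves from a planar Poisson process. Conversely, we construct bistable systems on which one simulation is worth only polynomially many curves.

*Related Work.* Pulse switching of monotone systems was studied in [2], connected to Koopman eigenfunctions in [3], and extended to uncertain parameters in [4]. Without an energy budget, the largest constant input is time optimal [1, Appendix A], so no search is needed. Energy-optimal inputs have been analysed for linear systems [5] and for a scalar bistable model [6]. Schedules with few switches perform well in particular treatment models [7]. We know of no earlier bounds relating the number of simulations to the energy guarantee for general monotone systems.

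The closest complexity result is due to Esmer, Kulik, Marx, Neuen and Sharma [8, Theorem 5.1]. They consider a $\rho$-approximation of the smallest member of an upward closed family of subsets of an $n$-element set. Up to polynomial factors, it takes $(1+(\rho-1)^{\rho-1}/\rho^\rho)^n$ membership queries, so the exponent is about $n/(e\rho)$ for large $\rho$. We borrow the standard scheme for such problems: random covering for the upper bound, and a planted solution masked by a size threshold for the lower bound. Here both the times and the sizes of the doses are free, and the constant is $1$ instead of $1/e$. A query also returns a whole trajectory instead of one bit.

We use three other classical ideas. Lemma 3(i) is an analogue of the bracketing bound for monotone functions [9]. Our delay line is the linear chain trick [10], and we average over instances as in Yao's principle [11].

*Outline of the Paper.* Section II collects background. Section III states the problem and the main result, which is proved in Section IV. Section V gives applications. The appendices treat a single pulse and show that libraries are nearly optimal for every $\rho$.

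## II. Preliminaries

We study systems

$$\dot x=f(x)+bu,\qquad x\in\mathcal D\subseteq\mathbb R^n. \tag{1}$$

An *input* is a bounded, measurable, nonnegative scalar function, and its *energy* is $\int u\,dt$. An input on $[0,T]$ is extended by zero. We write $\phi(t,x,u)$ for the flow and $J(x)$ for the Jacobian of $f$. The order $\succeq$ is componentwise. For vectors, $x\gg0$ means that all entries are positive.

### A. Koopman Operator

Let $f\in C^2$, and let $x^*$ be an exponentially stable equilibrium of the unforced system, with basin $\mathcal B(x^*)$ and diagonalizable Jacobian. A real dominant eigenvalue $\lambda_1$ of $J(x^*)$ has a $C^1$ Koopman eigenfunction $s_1$ on the basin [12]. It satisfies

$$s_1(\phi(t,x,0))=e^{\lambda_1t}s_1(x), \tag{2}$$

and $\nabla s_1(x^*)$ is a left eigenvector for $\lambda_1$. The level sets of $|s_1|$ are the isostables [13]. The target in [1] is $\mathcal B_\varepsilon=\{|s_1|\le\varepsilon\}$, approached from below.

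### B. Monotone Systems

A matrix is *Metzler* if its off-diagonal entries are nonnegative. If $\mathcal D$ is convex, $J$ is Metzler and $b\succeq0$, then the flow preserves the order of states and inputs [14]. In that case $\lambda_1$ is real, $s_1$ can be chosen increasing, and the basin is order-convex [15].

We set $s_1=+\infty$ at points outside the basin that lie above a point of the basin, and $s_1=-\infty$ at the other points outside the basin. The extended function is increasing on $\mathcal D$.

## III. Approximate Convergence to an Isostable Problem

### A. Problem Formulation and Discussion

We make the following assumptions.

- **H1.** The domain $\mathcal D$ is open and convex, $f\in C^2$, and solutions remain in $\mathcal D$ for all $t\ge0$ and all inputs.
- **H2.** The matrix $J(x)$ is Metzler on $\mathcal D$, $b\succeq0$, and $b\ne0$.
- **H3.** There is an equilibrium $x^*$ as in Section II-A, and $\nabla s_1\gg0$ on its basin.
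- **H4.** For a given $L>0$, we have $(J(x)+LI)b\succeq0$ on $\mathcal D$.

Assumptions H1–H3 specialize those of [1] to additive inputs and convex domains. Assumption H4 fixes the time scale. If only the first species is actuated, it reads $\partial f_1/\partial x_1\ge-L$.

Fix a deadline $T$, an initial state $x_0$ and $\varepsilon>0$. The pulse control function extends to general inputs as $r(x,u)=s_1(\phi(T,x,u))$. We call $u$ *successful* if $r(x_0,u)\ge-\varepsilon$, so that the target isostable has been reached or passed. An input that enters $\mathcal B_\varepsilon$ by time $T$ and then stops is successful.

*Problem 1.* We are given $L,T,x_0,\varepsilon$, a magnitude bound $M$, a budget $\mathcal E$ and a ratio $\rho>1$. The system satisfies H1–H4, and some $u:[0,T]\to[0,M]$ of energy at most $\mathcal E$ is successful. Find a successful $w:[0,T]\to[0,M]$ of energy at most $\rho\mathcal E$.

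A method knows $\mathcal D$ and $b$, and it accesses $f$ through *simulations*. In one simulation it chooses any initial state and any input on $[0,T]$, without restrictions on magnitude or energy. It receives the exact trajectory on $[0,\infty)$ and the values of $s_1$ along it. The method may be adaptive and randomized, and all other computation is free.

Let $\Lambda=LT$. We denote by $Q(\Lambda,\rho)$ the least number of simulations with which Problem 1 can be solved with probability at least $1/2$ on every instance, for every $n$ and $M$. Rescaling time and $b$ shows that this number depends only on $\Lambda$ and $\rho$.

### B. Matching Bounds on the Number of Simulations

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $\Lambda\ge3$ and $1<\rho\le\Lambda$, where $Q=Q(\Lambda,\rho)$.*

*(i) We have $Q+1\ge c\,\Lambda^{-8}e^{\Lambda/\rho}$. If $\rho\ge10$, then also*

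$$Q\le C\Lambda^3\exp\Big(\frac{\Lambda}{\rho-2\ln\rho-4}\Big).$$

*(ii) We have*

$$\frac{c\Lambda}{\rho-1}-C\ln\Lambda\ \le\ \ln(Q+1)\ \le\ \frac{C\Lambda}{\rho-1}+C\ln\Lambda .$$

*(iii) The upper bounds are attained by testing a library of on–off pulse trains of magnitude $M$ and energy at most $\rho\mathcal E$. The library depends only on $L,T,M,\mathcal E,\rho$. For each $u:[0,T]\to[0,M]$ of energy at most $\mathcal E$, it contains a train $w$ such that*

$$\phi(t,x,w)\succeq\phi(t,x,u)$$

*for all $t\in[0,T]$, all $x$, and all systems satisfying H1, H2 and H4.*

*(iv) If $M\ge24L\mathcal E\max\{\Lambda,1/(\rho-1)\}$, the lower bounds hold already for bistable systems started at the lower equilibrium, with dimension polynomial in $\Lambda$ and $1/(\rho-1)$. They remain true if the returned input may have any magnitude and duration and only has to bring the state into $\mathcal B(x^*)$ at some time.*

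In particular, $\ln Q=(1+o(1))\Lambda/\rho$ when $\rho\to\infty$ and $\rho\ln\Lambda/\Lambda\to0$. Every fixed ratio requires exponentially many simulations in $\Lambda$. By (iv), accepting a longer convergence time does not help.

### C. Computation of the Library

From now on we normalize $L=\mathcal E=1$, so that $T=\Lambda$. The *profile* of a finite nonnegative measure $\nu$ on $[0,T]$ is

$$v_\nu(t)=\int_{[0,t]}e^{-(t-s)}\,d\nu(s),$$

with $v_\nu(t)=0$ for $t<0$. For an input $u$, we write $v_u$ for the profile of $u\,dt$, so $\dot v_u=-v_u+u$. The *area* $\int_0^\infty v_\nu$ equals the mass of $\nu$. It also equals $v_\nu(T)+\int_0^Tv_\nu$. Every profile satisfies

$$v_\nu(t')\ge e^{-(t'-t)}v_\nu(t)\qquad\text{for }t'\ge t. \tag{3}$$

A *staircase* is the profile of a measure consisting of finitely many atoms. Let $N(T,\rho)$ be the least number of staircases of area at most $\rho$ such that every profile of area at most one lies below one of them.

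For large $\rho$, we sample the staircases as follows. Let $\Pi$ be a Poisson process of intensity $\kappa$ on $(0,\infty)^2$, and put

$$V(t)=\min\{\zeta e^{s-t}:(s,\zeta)\in\Pi,\ s>t\},\qquad 0\le t\le T. \tag{4}$$

Extend $V$ by exponential decay after $T$. Each set $\{\zeta e^s\le\text{const}\}$ has finite area, so almost surely $e^tV(t)$ is a nondecreasing, right-continuous function with finitely many steps. Thus $V$ is a staircase. The associated pulse train applies the magnitude $M$ whenever its own profile is below $V$, and is zero otherwise.

### D. How Much Better than One Pulse?

Suppose that $x_0$ is an equilibrium. Appendix A shows that a single pulse, chosen without simulations, achieves the ratio $\Lambda+\ln(1+\Lambda)+2$ if the deadline is extended by $\ln(1+\Lambda)$ lifetimes. By Theorem 1(i), the best ratio achievable with $\Lambda^k$ simulations has order $\Lambda/\ln\Lambda$ for each fixed $k\ge5$. By (iv), the lower bound is unaffected by the extra time. Hence no method with polynomially many simulations improves the guarantee of one pulse by more than a factor $O(\ln\Lambda)$.

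## IV. Proof of the Main Result

### A. Covering the Inputs

**Lemma 1.** *Assume H1, H2 and H4. If $v_u\le v_w$ on $[0,T]$, then $\phi(t,x,u)\preceq\phi(t,x,w)$ on $[0,T]$.*

*Proof.* The difference $\Delta=\phi(\cdot,x,w)-\phi(\cdot,x,u)$ satisfies $\dot\Delta=A(t)\Delta+b(w-u)$, where $A(t)$ is the average of $J$ over the segment between the two states. The matrix $A(t)$ is Metzler, and $(A(t)+I)b\succeq0$. For $R=\Delta-b(v_w-v_u)$ we get

$$\dot R=AR+(A+I)b\,(v_w-v_u),\qquad R(0)=0.$$

The forcing term is nonnegative, so $R\succeq0$. Hence $\Delta\succeq0$. ∎

**Lemma 2.** *For every staircase $V$ and every $M>0$, there is a finite pulse train $w:[0,T]\to\{0,M\}$ whose energy is at most the area of $V$, and such that $v_u\le v_w$ for every $u:[0,T]\to[0,M]$ with $v_u\le V$.*

*Proof.* Partition $[0,T)$ into finitely many intervals $[s,s')$ on which $e^tV(t)$ is a constant $K$. On each interval, apply $M$ until $e^tv_w(t)$ reaches $K$ or the interval ends, and apply zero afterwards. The constants $K$ are nondecreasing from one interval to the next, so

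$$e^tv_w(t)=\min\{K,\ e^sv_w(s)+M(e^t-e^s)\},\qquad t\in[s,s').$$

Thus $v_w\le V$, which bounds the energy. If $v_u(s)\le v_w(s)$, then $e^tv_u(t)$ is at most each term of the minimum. Induction over the intervals and continuity give $v_u\le v_w$. ∎

**Lemma 3.** *Let $T\ge1$.*

*(i) If $0<\delta\le1$, then $N(T,1+\delta)\le e^{10T/\delta}$.*

*(ii) If $\rho\ge10$ and $\rho_-=\rho-2\ln\rho-4$, then $N(T,\rho)\le202\,\rho T^2e^{T/\rho_-}$.*

*Proof.* (i) Put $h=\delta/4$ and $\gamma=\delta/(2T+2)$. Given $\nu$ of mass at most one, move the mass of each interval $[jh,(j+1)h)$ to $jh$ and multiply it by $e^h$. The resulting measure $\nu_1$ satisfies $v_{\nu_1}\ge v_\nu$ and has mass at most $e^h\le1+\delta/2$.

Next, build $\nu_2$ from left to right. At $jh$, place the mass $k_j\gamma$, where $k_j$ is the least nonnegative integer for which $v_{\nu_2}(jh)\ge v_{\nu_1}(jh)$. By induction, $0\le v_{\nu_2}-v_{\nu_1}\le\gamma$ at all times. Hence $\nu_2$ has mass at most $1+\delta/2+\gamma(T+1)=1+\delta$.

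There are at most $5T/\delta$ grid points, and $\sum_jk_j\le2/\gamma\le8T/\delta$. So there are at most $2^{13T/\delta}\le e^{10T/\delta}$ possible measures $\nu_2$.

(ii) Note that $\rho_-\ge\rho/8\ge1$. By (i) with $\delta=1/T$, it suffices to cover a family of at most $e^{10T^2}$ profiles, each of area at most $1+1/T\le2$. Fix one such profile $v$, and draw $V$ from (4) with $\kappa=(T+1)/\rho_-$.

Let $\mathcal A$ be the event that $\Pi$ has no point under the graph of $v$. On $\mathcal A$, inequality (3) gives $V\ge v$. Moreover,

$$\mathbb P(\mathcal A)\ge e^{-\kappa(1+1/T)}\ge e^{-3-T/\rho_-}.$$

We now bound the area of $V$ conditionally on $\mathcal A$. We have $V(t)>\zeta$ exactly when $\Pi$ misses the region

$$\{(s,\zeta'):s>t,\ \zeta'\le\zeta e^{-(s-t)}\},$$

which has area $\zeta$. Split this region at $s=t+\ln\rho$. Its part under the graph of $v$ then has area at most $F(t)+\zeta/\rho$, where $F(t)=\int_t^{t+\ln\rho}v$. A Poisson process is independent on disjoint sets, so

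$$\mathbb E[V(t)\mid\mathcal A]\le\int_0^\infty\min\big\{1,e^{-\kappa((1-1/\rho)\zeta-F(t))}\big\}\,d\zeta=\frac{\rho}{\rho-1}\Big(F(t)+\frac1\kappa\Big).$$

Since $F(T)\le2$ and $\int_0^TF\le2\ln\rho$, we obtain

$$\mathbb E\Big[V(T)+\int_0^TV\ \Big|\ \mathcal A\Big]\le\frac{\rho}{\rho-1}(\rho_-+2\ln\rho+2)=\frac{\rho(\rho-2)}{\rho-1}\le\rho-1.$$

By Markov's inequality, the area of $V$ is at most $\rho$ with conditional probability at least $1/\rho$.

One sample therefore covers $v$ and has area at most $\rho$ with probability at least $p_0=e^{-3-T/\rho_-}/\rho$. Draw $\lfloor10T^2/p_0\rfloor+1$ independent samples and discard those of area greater than $\rho$. By the union bound, the remaining samples cover the whole family with positive probability. ∎

### B. A Family of Bistable Systems

Let $T\ge3$ and $S=T-1$. We call a random probability measure $\nu$ on $[0,S]$ *$(R,p)$-spread* if

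$$\mathbb P\big(v_\nu\le Y\text{ on }[0,\infty)\big)\le p$$

for every fixed measurable $Y\ge0$ with $\int_0^\infty Y\le R$.

**Lemma 4.** *Let $\rho\ge1$, $0<\eta\le1/24$ and $M\ge1/\eta$. To each probability measure $\nu$ on $[0,S]$ one can assign a bistable system $\Sigma_\nu$ satisfying H1–H4. These systems have the same dimension $O(T^2/\eta^3)$, the same domain and input vector, and the same stable equilibria $x^\bullet\preceq x^*$. They have the following properties for $x_0=x^\bullet$.*

*(i) Some $u:[0,T]\to[0,M]$ of energy one is successful for $\Sigma_\nu$.*

*(ii) Suppose that $\nu$ is $(e^{12\eta}\rho,p)$-spread. For any method with $q$ simulations, the probability that it returns an input of energy at most $\rho$ that ever brings the state into $\mathcal B(x^*)$ is at most $72(q+1)\rho T^2\eta^{-4}p$.*

*Proof.* **Step 1: construction.** Set

$$a=\frac{3T}{\eta^3},\qquad d=\lceil2aT\rceil,\qquad\sigma=\frac{\eta}{4T}.$$

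Let $a_0=1$ and $a_i=a(1+i/d)$ for $1\le i\le d$. Then $T\le\sum_{i=1}^d1/a_i\le3T$. For $0\le i\le d$ and $y\in\mathbb R^{d+1}$, define

$$t_i=S-\sum_{k=1}^i\frac1{a_k},\qquad\theta_i=e^{-6\eta}v_\nu(t_i),\qquad m(y)=\sum_{i=0}^d\frac{y_i}{a_i}.$$

We have $t_d<0$, $m(\mathbf 1)\le4T$ and $m(\sigma\mathbf 1)\le\eta$.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Put

$$g_\emptyset(y)=\psi\Big(\frac{m(y)-\rho-\eta}{\eta}\Big),\qquad\chi_\nu(y)=\prod_{i=0}^d\psi\Big(\frac{y_i-\theta_i}{\sigma}\Big),$$

and $g_\nu=1-(1-g_\emptyset)(1-\chi_\nu)$. The system $\Sigma_\nu$, on $\mathcal D=\mathbb R_{>0}^{d+1}\times\mathbb R$, is

$$\begin{aligned}
\dot y_0&=\sigma-y_0+u,\\
\dot y_i&=a_i(y_{i-1}-y_i),\qquad1\le i\le d,\\
\dot z&=\frac{z-z^3}{4}+\frac{y_d-\sigma}{2\rho}+\Big(1+\frac2\eta\Big)g_\nu(y).
\end{aligned}\tag{5}$$

The chain $y$ stores the recent profile of the input. The factor $\chi_\nu$ detects the planted profile, and $g_\emptyset$ masks this detection when the stored mass is large. Replacing $g_\nu$ by $g_\emptyset$ gives a reference system $\Sigma_\emptyset$, which does not depend on $\nu$.

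**Step 2: where the systems differ.** For $y\succeq0$, define $Y_y$ on $[0,\infty)$ by

$$Y_y(t)=y_i\ \text{ for }t\in(t_{i+1},t_i],\ 0\le i<d,\qquad Y_y(t)=y_0e^{-(t-S)}\ \text{ for }t>S.$$

The rates $a_i$ increase with $i$, and $1/a\le\eta$. Hence

$$\int_0^\infty Y_y\le y_0+\sum_{i<d}\frac{y_i}{a_{i+1}}\le e^\eta m(y). \tag{6}$$

By (3), $v_\nu\le e^\eta v_\nu(t_i)$ on $(t_{i+1},t_i]$. Also $v_\nu(t)=e^{-(t-S)}v_\nu(t_0)$ for $t>S$. Therefore

$$y\succeq\theta\quad\Longrightarrow\quad v_\nu\le e^{7\eta}Y_y. \tag{7}$$

Integrating (7) shows that $y\succeq\theta$ implies $m(y)\ge e^{-8\eta}\ge2/3$.

Call $y$ *critical* if $2/3\le m(y)\le\rho+2\eta$. The factor $\chi_\nu$ vanishes unless $y\succeq\theta$, and $g_\emptyset=1$ when $m(y)\ge\rho+2\eta$. Thus $g_\nu=g_\emptyset$ outside the closed set

$$Z_\nu=\{y:\ y\succeq\theta\text{ and }y\text{ is critical}\}.$$

**Step 3: the assumptions.** Assumptions H1, H2 and H4 follow directly from (5), because $g_\nu$ is smooth, bounded and increasing.

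Without input, $y\to\sigma\mathbf 1$, and $g_\nu$ vanishes near that point. The equilibria are therefore

$$x^\bullet=(\sigma\mathbf 1,-1),\qquad(\sigma\mathbf 1,0),\qquad x^*=(\sigma\mathbf 1,1).$$

The middle one is a saddle. At the other two, the Jacobian has the distinct eigenvalues $-1/2,-1,-a_1,\dots,-a_d$.

Normalize the left eigenvector $\omega$ for $\lambda_1=-1/2$ by $\omega_z=1$. It satisfies

$$(a_d-\tfrac12)\omega_d=\frac1{2\rho},\qquad(a_i-\tfrac12)\omega_i=a_{i+1}\omega_{i+1}\quad(i<d).$$

So $\omega\gg0$, and $\nabla s_1\gg0$ near $x^*$. Differentiating (2) gives

$$\nabla s_1(x)^\top=e^{t/2}\,\nabla s_1(\phi(t,x,0))^\top\,\partial_x\phi(t,x,0).$$

The last matrix is nonnegative with positive diagonal. Taking $t$ large proves H3.

The basin of $x^*$ is upward closed, since $\liminf z(t)\ge1$ forces $z(t)\to1$ in the unforced system. Thus $s_1=-\infty$ outside the basin. All the systems, including $\Sigma_\emptyset$, coincide near $x^*$. By (2), the values of $s_1$ in a simulation are determined by the trajectory through a rule that does not depend on $\nu$.

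**Step 4: proof of (i).** Apply $u(t)=\nu([t-\eta,t])/\eta$ from $x^\bullet$. This input is supported in $[0,T]$, has energy one, and is at most $1/\eta$. Solving the linear chain gives

$$y_i(t)=\sigma+\mathbb E\,v_\nu(t-\xi_i-U).$$

Here $U$ is uniform on $[0,\eta]$, and $\xi_i$ is a sum of exponential variables with rates $a_1,\dots,a_i$, all independent.

The variance of $\xi_i$ is at most $d/a^2\le\eta^3$. By Chebyshev's inequality, $|\xi_i-\mathbb E\xi_i|\le\eta$ with probability at least $1-\eta$. On this event, for $t\in[S+2\eta,S+3\eta]$, the argument $t-\xi_i-U$ lies in $[t_i,t_i+4\eta]$. By (3),

$$y_i(t)\ge\sigma+(1-\eta)e^{-4\eta}v_\nu(t_i)\ge\sigma+\theta_i.$$

So $g_\nu=1$ on this time interval, which has length $\eta$ and ends before $T$.

At all times $y\succeq\sigma\mathbf 1$ and $z\ge-1$. On the interval above, $\dot z\ge2/\eta$ as long as $z\le1$. Hence $z$ reaches $1$, and it cannot fall below $1$ afterwards. Thus $\phi(T,x^\bullet,u)\succeq x^*$ and $r(x^\bullet,u)\ge0$.

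**Step 5: the reference system does not switch.** Apply any input $w$ of energy at most $\rho$ to $\Sigma_\emptyset$, starting from $x^\bullet$. Then $y\succeq\sigma\mathbf 1$ and

$$\frac{d}{dt}m(y)=w-(y_d-\sigma).$$

Hence $m(y)\le\rho+\eta$ and $\int_0^\infty(y_d-\sigma)\,dt\le\rho$. In particular, $g_\emptyset=0$ along the trajectory. Since $z-z^3\le0$ on $[-1,0]$, we get $z\le-1/2$ for all time. The same holds for every truncation of $w$, so the state never enters $\mathcal B(x^*)$.

**Step 6: one trajectory rarely meets $Z_\nu$.** Fix a trajectory of the chain, independent of $\nu$. It comes either from a simulation or from an input as in Step 5. Divide time into closed windows of length $\ell=\eta/(2a)$. We claim that at most

$$W=12\rho T/\ell=72\rho T^2\eta^{-4}$$

windows contain a time at which $y$ is critical.

We compare $y$ with a solution $\tilde y$ of the chain that has the same input but $\sigma=0$, started at a time $t'$.

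- For an input as in Step 5, take $t'=0$ and $\tilde y(0)=0$.
- For a simulation, let $t'$ be the first critical time in $[T,\infty)$, and take $\tilde y(t')=y(t')$. If there is no such time, the claim is immediate.

In both cases $y\preceq\sigma\mathbf 1+\tilde y$ after $t'$. Also, $m(\tilde y(t'))$ plus the remaining input energy is at most $\rho+2\eta$. Integrating the identity

$$\frac{d}{dt}\sum_{k\le i}\frac{\tilde y_k}{a_k}=u-\tilde y_i$$

gives $\int_{t'}^\infty\tilde y_i\le\rho+2\eta$ for every $i$. Hence

$$\int_{t'}^\infty m(\tilde y)\,dt\le4T(\rho+2\eta)\le5\rho T.$$

At a critical time $t\ge t'$ we have $m(\tilde y)\ge2/3-\eta$. No coordinate decays at a rate greater than $2a$. So $m(\tilde y)\ge e^{-2\eta}(2/3-\eta)\ge1/2$ throughout the next window. Thus at most $10\rho T/\ell$ windows contain such a time. At most $T/\ell+1$ windows meet $[0,T]$, and the claim follows.

In each window that contains a critical time, let $\hat y$ be the state at the last such time. By the same decay bound, every critical state in that window satisfies $y\preceq e^\eta\hat y$. If the trajectory meets $Z_\nu$ in this window, then (7) gives

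$$v_\nu\le e^{8\eta}Y_{\hat y}.$$

The right side does not depend on $\nu$. By (6), its area is at most $e^{9\eta}(\rho+2\eta)\le e^{12\eta}\rho$. This event therefore has probability at most $p$, and the trajectory meets $Z_\nu$ with probability at most $Wp$.

**Step 7: proof of (ii).** Fix the random choices of the method and run it on $\Sigma_\emptyset$, allowing at most $q$ simulations. If it does not return an input of energy at most $\rho$, replace its output by zero. The simulations and the output give at most $q+1$ trajectories, none of which depends on $\nu$.

By Step 6, with probability at least $1-(q+1)Wp$ all of them avoid $Z_\nu$. They are then also trajectories of $\Sigma_\nu$. By induction, the method receives the same answers on $\Sigma_\nu$ and returns the same input, which fails by Step 5. Averaging over the random choices completes the proof. ∎

### C. Profiles That Are Hard to Cover

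**Lemma 5.** *Let $T\ge3$ and $S=T-1$.*

*(i) For every $R>0$ and every integer $K\ge1$, there is an $(R,\,K!\,(R/S)^K)$-spread measure.*

*(ii) For $0<\delta\le1/192$, there is a $(1+2\delta,\,(3/4)^{T/(576\delta)})$-spread measure.*

*Proof.* (i) Define the weights

$$\alpha_i=\frac1K\sum_{j=i}^K\frac1j,\qquad1\le i\le K,$$

and put $\alpha_{K+1}=0$. The weights sum to one. Place the mass $\alpha_i$ at $\tau_i$, where $\tau_1,\dots,\tau_K$ are independent and uniform on $[0,S]$.

Fix $Y\ge0$ of area at most $R$, and put $p_i=\mathbb P(Y(\tau_1)\ge\alpha_i)$. Since $v_\nu(\tau_i)\ge\alpha_i$, independence gives $\mathbb P(v_\nu\le Y)\le\prod_ip_i$. On the other hand,

$$\frac RS\ge\mathbb E\,Y(\tau_1)\ge\sum_{i=1}^Kp_i(\alpha_i-\alpha_{i+1})=\frac1K\sum_{i=1}^K\frac{p_i}{i}.$$

The inequality of arithmetic and geometric means yields $\prod_ip_i\le K!\,(R/S)^K$.

(ii) Put $h=48\delta\le1/4$, and let $k$ be the largest even integer with $2kh\le S$. Then $2kh\ge S-1\ge T/3\ge1$.

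For $I\subseteq\{0,\dots,k-1\}$, define a staircase $v_I$ as follows. It jumps up to a fixed level $A$ at the times $0,2h,\dots,2kh$ and at the times $(2i+1)h$ with $i\in I$. Elsewhere it decays at rate one. Each $i\in I$ changes $v_\emptyset$ only on $[(2i+1)h,(2i+2)h)$, where it adds the area $\beta=A(1-e^{-h})^2$.

Choose $A$ so that $v_I$ has area one when $|I|=k/2$, and let $I$ be uniform among such sets. Since $1\le A(2kh+1)\le4Akh$, we have

$$k\beta\ge\frac{(1-e^{-h})^2}{4h}\ge\frac h6=8\delta.$$

Let $Y$ have area at most $1+2\delta$. We may assume $Y\ge v_\emptyset$, since otherwise $Y$ covers no $v_I$. The area of $v_\emptyset$ is $1-k\beta/2$. Hence the number of indices $i$ with $Y\ge v_{\{i\}}$ is at most

$$k/2+2\delta/\beta\le3k/4.$$

The set $I$ consists of such indices with probability at most $(3/4)^{k/2}$. Finally, $k/2\ge T/(12h)=T/(576\delta)$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to each staircase of a smallest cover. By Lemma 1, the resulting $N(T,\rho)$ pulse trains have the domination property in (iii). Since $s_1$ is increasing, one of them is successful, and simulating all of them identifies it. Thus

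$$Q(T,\rho)\le N(T,\rho). \tag{8}$$

Lemma 3(ii) and $\rho\le T$ give the upper bound in (i). For the upper bound in (ii), use Lemma 3(i) with $\delta=\min\{\rho-1,1\}$ when $\rho\le10$. When $\rho\ge10$, use (i) and $\rho_-\ge\rho/8$.

For the lower bounds, Lemma 4 shows that every $(e^{12\eta}\rho,p)$-spread measure gives

$$Q+1\ge\frac{\eta^4}{144\,\rho T^2p}. \tag{9}$$

To prove the lower bound in (i), take $\eta=1/(24T)$ and put $X=S/(e^{12\eta}\rho)$. Then $T/\rho-3/2\le X\le T$. If $X<1$, the bound is trivial for small $c$. Otherwise, apply Lemma 5(i) with $K=\lfloor X\rfloor$. Stirling's inequality gives

$$p=\frac{K!}{X^K}\le\frac{K!}{K^K}\le e\sqrt K\,e^{-K}\le e^{7/2}\sqrt T\,e^{-T/\rho}.$$

With (9) and $\rho\le T$, this yields $Q+1\ge cT^{-8}e^{T/\rho}$.

To prove the lower bound in (ii), write $\delta=\rho-1$. If $\delta>1/192$, then $\rho<193\delta$ and (i) suffices. Otherwise take $\eta=\delta/24$, so that $e^{12\eta}\rho\le1+2\delta$. Lemma 5(ii) and (9) give

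$$\ln(Q+1)\ge\frac{\ln(4/3)}{576}\,\frac T\delta-4\ln\frac T\delta-O(1)\ge\frac{cT}{\delta}-C.$$

Both choices of $\eta$ satisfy $1/\eta\le24\max\{T,1/\delta\}$. Part (iv) therefore follows from Lemma 4. ∎

## V. Applications

### A. Other Parametrizations of the Input

Suppose that the static program of [1] is extended to inputs with $k$ parameters and solved on a grid with $P$ values per parameter. This takes $P^k$ simulations. By Theorem 1(i), guaranteeing the ratio $\rho$ under H1–H4, for all dimensions and magnitude bounds, requires

$$k\ln P\ge\Lambda/\rho-8\ln\Lambda-O(1),$$

whatever the basis functions are.

Derivative information does not avoid the lower bound. The set $Z_\nu$ is closed, so $\Sigma_\nu$ and $\Sigma_\emptyset$ agree in a neighbourhood of any trajectory that avoids it. Lemma 4 thus remains valid if a simulation also returns every derivative of $f$ along the trajectory. This covers adjoint gradients of $r$ with respect to the input.

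### B. The Generalized Repressilator

Consider the eight-species repressilator of [1]. After a change of sign in the even coordinates, its Jacobian is Metzler on a convex invariant domain. The input enters the first equation additively, and $\partial f_1/\partial x_1=-1$. Hence H1, H2 and H4 hold with $L=1$.

These properties do not depend on the positive production rates. One library therefore serves the nominal model, both perturbed settings of [1], and every initial state. In each case, if some input with energy at most $\mathcal E$ and magnitude at most $M$ is successful, then so is a member of the library. We claim no lower bound for this particular model.

## VI. Conclusion

For monotone systems with an additive input, we determined the worst-case trade-off between simulations and energy. The exponent is $(1+o(1))\Lambda/\rho$ for $1\ll\rho\ll\Lambda/\ln\Lambda$, and it has order $\Lambda/(\rho-1)$ as $\rho\to1$. A system-independent library of pulse trains attains these exponents.

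We have not found the exact constant in the exponent for fixed $\rho$, although Appendix B reduces that question to a covering problem. Our lower bounds also leave open what can be achieved in a fixed small dimension, or by methods that exploit explicit equations.

## Appendix A. One Pulse Achieves a Ratio of About $\Lambda$

**Proposition 1.** *Assume H1, H2 and H4 with $L=1$, and let $f(x_0)=0$. Put $\mu=\min\{M,1+1/T\}$ and $\tau=T+\ln(1+T)$. Then $\mu\tau\le T+\ln(1+T)+2$, and*

$$\phi(\tau,x_0,\mu)\succeq\phi(T,x_0,u)$$

*for every $u:[0,T]\to[0,M]$ of energy at most one.*

*Proof.* The energy bound follows from $\ln(1+T)\le T$. Let $\tilde u$ be $u$ delayed by $\ln(1+T)$. Since $x_0$ is an equilibrium, $\phi(\tau,x_0,\tilde u)=\phi(T,x_0,u)$.

If $\mu=M$, the pulse dominates $\tilde u$ pointwise, and so its profile dominates $v_{\tilde u}$. Otherwise, its profile on $[0,\tau]$ is $(1+1/T)(1-e^{-t})$, which is at least one for $t\ge\ln(1+T)$. The profile $v_{\tilde u}$ vanishes before that time and never exceeds one. In both cases Lemma 1 applies on $[0,\tau]$. ∎

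## Appendix B. Libraries Are Nearly Optimal for Every Ratio

Inequality (8) has a converse, up to a polynomial factor and small changes of the arguments.

**Proposition 2.** *For $T\ge3$, $\rho>1$ and $0<\eta\le1/24$,*

$$N(T-1,e^{13\eta}\rho)\le1584\,\rho T^3\eta^{-5}\,\big(Q(T,\rho)+1\big).$$

*Proof.* Apply Lemma 3(i) with horizon $S=T-1$ and $\delta=\eta$. Rescale the nonzero staircases obtained to have area one. This gives a family $\mathcal F$ with $\ln|\mathcal F|\le10T/\eta$. Every profile of a measure on $[0,S]$ of mass at most one lies below $1+\eta$ times a member of $\mathcal F$.

The pointwise maximum of finitely many staircases is a staircase. Call a subset of $\mathcal F$ *cheap* if its maximum has area at most $e^{12\eta}\rho$. Consider the finite zero-sum game in which one player picks a member of $\mathcal F$ and the other picks a cheap subset. The second player wins if the subset contains the member. Let $p>0$ be the second player's winning probability under optimal play.

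The members of $\mathcal F$ below a function of area at most $e^{12\eta}\rho$ form a cheap subset. So an optimal mixed strategy of the first player defines an $(e^{12\eta}\rho,p)$-spread measure, and (9) gives

$$1/p\le144\,\rho T^2\eta^{-4}(Q+1).$$

By the minimax theorem, the second player has a random cheap subset that contains each member with probability at least $p$. By the union bound, some collection of at most $\lfloor\ln|\mathcal F|/p\rfloor+1\le11T/(\eta p)$ cheap subsets covers $\mathcal F$. Their maxima, multiplied by $1+\eta$, form the required cover. ∎
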